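\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{var}

\title[The smoothness threshold in Berry--Esseen bounds]{The smoothness threshold in Berry--Esseen bounds for Studentized nonlinear statistics, with an application to the jackknife}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
General Berry--Esseen bounds for nonlinear statistics require the remainder to be stable when one observation is left out. We determine how much stability is needed. For Studentized statistics of independent data and $1<p<\infty$, we prove a bound in terms of the $L^p$ change in the remainder when one nested sequence of blocks is left out. For $p=2$ it costs half a derivative in place of a whole one. For i.i.d.\ data it gives the exact worst-case order for every modulus of continuity.

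For symmetric statistics of i.i.d.\ data whose influence function has a bounded third moment, let $\sigma_k^2$ be the variances of the Hoeffding components of the remainder, and let $w_k$ be nondecreasing weights. The condition $\sum w_k\sigma_k^2=O(1/n)$ guarantees the rate $n^{-1/2}$ if and only if $\sum k^{-1/2}/w_k<\infty$. Under Studentization by the delete-$d$ jackknife, with $d\le n/2$ and the condition imposed at both sample sizes, the test is the same if $d/n$ stays away from zero, and is $\sum k^{1/2}/w_k<\infty$ otherwise. For Studentized non-degenerate U-statistics of degree at most $n/2$ we obtain a bound with an absolute constant that needs only two moments of the kernel and three of its projection.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be independent observations, and let $\xi_i$ be a function of $X_i$ with
\begin{equation}\label{normalize}
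\E[\xi_i]=0\quad\text{and}\quad\sum_{i=1}^n\E[\xi_i^2]=1 .
\end{equation}
Put $W=\sum_i\xi_i$ and $V^2=\sum_i\xi_i^2$. We study the normal approximation of
\begin{equation}\label{T}
T=\frac{W+D_1}{S},
\end{equation}
where $D_1$ and $S\ge0$ are functions of the data, $D_1$ is small, and $S$ is close to $1$ or to $V$. When $S=0$ we set $T=-\infty$, $0$ or $+\infty$ according to the sign of the numerator. The error is measured by $\rho(T)=\sup_x|P(T\le x)-\Phi(x)|$.

One would like a remainder of size $\varepsilon$ to contribute $O(\varepsilon)$ to $\rho(T)$. Size alone does not achieve this. Chebyshev's inequality gives $\|D_1\|_2^{2/3}$, and the exponent cannot be improved \cite{CS07}, \cite[Example 1]{BJZ}. The general theorems therefore add a smoothness condition. Van Zwet \cite{vZ} used second differences. Friedrich \cite{Fr} and Chen and Shao \cite{CS07} used the effect of removing one observation. For Studentized statistics, following \cite{WJZ,SZZ}, Leung, Shao and Zhang \cite{LSZ} proved bounds by Stein's method that contain the leave-one-out sum
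\begin{equation}\label{loo}
\sum_{i=1}^n\|\xi_i\|_2\,\|D_1-D_1^{(i)}\|_2
\end{equation}
and a similar sum for the denominator. For remainders of fixed Hoeffding order, Jing, Liu, Wang and Zhou \cite{JLWZ} recently obtained optimal bounds, with constants that depend on the order. These results leave open how much smoothness is really required.

This paper answers that question in two parts. First, we replace \eqref{loo} by
\begin{equation}\label{besov}
\sum_{l}2^{l/p}\,\omega_l,\qquad 1<p<\infty,
\end{equation}
where $\omega_l$ is the $L^p$ change in the remainder when a block carrying a fraction $4^{-l}$ of the variance is left out (Theorem \ref{thm:main}). Leaving out such a block moves $W$ by about $2^{-l}$, so a decay $\omega_l\le\varepsilon2^{-sl}$ may be read as $s$ derivatives. The sum \eqref{loo} corresponds to $p=2$ and $s=1$, whereas \eqref{besov} is $O(\varepsilon)$ for every $s>1/p$. For i.i.d.\ data the new bound has the exact worst-case order for every modulus of continuity (Theorem \ref{thm:optimal}).

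Second, we find the optimal form of van Zwet's theorem. Consider symmetric statistics of i.i.d.\ data whose influence function has a bounded third moment. Let $\sigma_k^2$ be the variance of the $k$th Hoeffding component of the remainder. Conditions for the rate $n^{-1/2}$ then take the form $\sum_kw_k\sigma_k^2=O(1/n)$, with $w_k$ of order $k^2$ in \cite{vZ} and $w_k=k$ in \eqref{loo}. We show that a nondecreasing sequence of weights is sufficient if and only if
\[
\sum_k\frac{1}{w_k\sqrt k}<\infty .
\]
For the jackknife-Studentized statistic, with the condition imposed also at sample size $n-1$, the test becomes $\sum_k\sqrt k/w_k<\infty$. Among delete-$d$ jackknives with $d\le n/2$, this extra cost disappears exactly when $d/n$ stays away from zero (Theorem \ref{thm:test}). For U-statistics of degree $m\le n/2$ we remove both the third kernel moment and the factor $m$ from the bound of \cite{LSZ} (Corollary \ref{cor:U}).

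The upper bounds rest on a randomized concentration inequality (Lemma \ref{lem:RCI}) that is proved by chaining and assumes neither independence nor a normal limit. It is modelled on the trace theorem for the Besov space $B^{1/p}_{p,1}$; see \cite{Tr} for background. Conditioning on the data outside a block is a classical device in Fourier proofs of Berry--Esseen bounds \cite{CJ,vZ,BJZ,JLWZ}. Here it is applied to the successive increments of the remainder.

{\bf\emph{Notation}}. $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $I(\cdot)$ is an indicator. The letters $C,c$ denote positive absolute constants, and $C_p,c_p$ depend on $p$ only. We write $v_i=\E[\xi_i^2]$, $v(B)=\sum_{i\in B}v_i$ and $L_n=\lfloor\log_4n\rfloor$.

\section{General bounds in terms of left-out blocks}\label{sec:general}

Let
\[
\beta=\sum_{i=1}^n\E\big[\xi_i^2(1\wedge|\xi_i|)\big],
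\]
which is $\beta_2+\beta_3$ in the notation of \cite{LSZ}. Call an index $i$ \emph{regular} if $\E[\xi_i^2(1\wedge|\xi_i|)]\le4\beta v_i$. The regular indices carry at least $3/4$ of the variance. Given sets of indices $B_1\supset\dots\supset B_L$ and a function $R$ of the data, put
\begin{equation}\label{omega}
\omega_0(R)=\|R\|_p,\qquad \omega_l(R)=\inf_G\|R-G\|_p\quad(1\le l\le L),
\end{equation}
where $G$ runs over the functions of $(X_i)_{i\notin B_l}$.

\begin{theorem}[Berry--Esseen bound with left-out blocks]\label{thm:main}
Let $X_1,\dots,X_n$ be independent, assume \eqref{normalize}, and let $1<p<\infty$. Let $Q$ be either $1$ or $V$, and let $D_2$ be either $S-Q$ or $S^2-Q^2$. Suppose that $R\ge0$ is a function of the data with
\[
|D_1|+|D_2|\le R\quad\text{whenever }\max_i|\xi_i|\le1 .
\]
Let $L\ge0$, and let $B_1\supset\dots\supset B_L$ be sets of regular indices with $v(B_l)\ge4^{-l}$. Then the statistic \eqref{T} satisfies
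\begin{equation}\label{main}
\rho(T)\le C_p\Big\{\beta+2^{-L}+\sum_{l=0}^L2^{l/p}\,\omega_l(R)\Big\}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. One may always take $R=|D_1|+|D_2|$, for which $\omega_l(R)\le\omega_l(D_1)+\omega_l(D_2)$.

Up to the constant, Theorem \ref{thm:main} contains the $L^2$ leave-one-out bounds of \cite{CS07} and \cite[Theorem 2.3]{LSZ}. To see this, let $R^{(i)}$ not involve $X_i$, put $\Lambda=\sum_i\|\xi_i\|_2\|R-R^{(i)}\|_2$, and assume without loss that $\beta$ is small. The regular indices with $\|R-R^{(i)}\|_2\le4\Lambda\|\xi_i\|_2$ carry at least half of the variance, and each has $v_i\le C\beta^2$ by Lemma \ref{lem:regular}. Take $L$ with $\beta/2<2^{-L}\le\beta$, and form nested blocks from these indices with $4^{-l}\le v(B_l)\le C4^{-l}$. For $p=2$, the Efron--Stein inequality gives $\omega_l(R)\le C\Lambda2^{-l}$ when $l\ge1$. Hence $\rho(T)\le C(\beta+\|R\|_2+\Lambda)$. Our constant $C_p$ is unbounded as $p\downarrow1$, so we do not recover the $L^1$ bounds in those papers.

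In the \emph{i.i.d.\ case} we write $\xi_i=g(X_i)/\sqrt n$, with $\E[g]=0$ and $\E[g^2]=1$. Every index is then regular and $\beta\le\E[|g|^3]/\sqrt n$. We use the \emph{standard blocks}: $B_l$ consists of the last $\lceil n4^{-l}\rceil$ indices, for $1\le l\le L_n$. Note that
\begin{equation}\label{standard}
4^{-l}\le|B_l|/n\le2\cdot4^{-l}\quad\text{and}\quad n^{-1/2}\le2^{-L_n}\le2n^{-1/2}.
\end{equation}
The next theorem, proved in Appendix \ref{app:optimal}, shows that \eqref{main} is optimal even for symmetric statistics that are not Studentized.

\begin{theorem}[Exact worst-case error]\label{thm:optimal}
Let $1<p<\infty$, and let $(\varepsilon_l)_{l\ge0}$ be positive numbers with $\varepsilon_{l+1}\le\varepsilon_l\le2\varepsilon_{l+1}$. Let $\rho_n^*$ be the supremum of $\rho(W+D_1)$ over all i.i.d.\ models with $\E[|g|^3]\le2$ and all symmetric $D_1$ with $\omega_l(D_1)\le\varepsilon_l$ for $0\le l\le L_n$. Then
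\[
c_p\Theta_n\le\rho_n^*\le C_p\Theta_n,\qquad\text{where}\quad
\Theta_n=1\wedge\min_{0\le L\le L_n}\Big\{2^{-L}+\sum_{l=0}^L2^{l/p}\varepsilon_l\Big\}.
\]
\end{theorem}

The condition on $(\varepsilon_l)$ holds for the values of any modulus of continuity at the points $2^{-l}$. For example, let $\varepsilon_l=n^{-1/2}2^{-sl}$ with $s\in[0,1]$ fixed. As $n\to\infty$,
\[
\rho_n^*\asymp
\begin{cases}
n^{-1/2},& s>1/p,\\
n^{-1/2}\log n,& s=1/p,\\
n^{-p/(2(p+1-sp))},& s<1/p.
\end{cases}
\]
For $p=2$ the rate moves from Chebyshev's $n^{-1/3}$ at $s=0$ to $n^{-1/2}$ as soon as $s>1/2$.

Theorem \ref{thm:main} needs only one chain of blocks, which is useful when the remainder may be very sensitive to early observations. This occurs in online one-step estimation \cite{LvdL}, where the influence function is refitted after each observation by an algorithm that need not be stable.

\begin{corollary}[Sequentially estimated scores]\label{cor:seq}
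In the i.i.d.\ case, let $Z_i$ be any function of $X_1,\dots,X_i$. Suppose that $\|Z_i-g(X_i)\|_2\le a_i$ and $\|\E[Z_i\mid X_1,\dots,X_{i-1}]\|_2\le b_i$ for nonincreasing sequences $(a_i)$ and $(b_i)$. Then
\[
\rho\bigg(\frac{\sum_iZ_i}{(\sum_iZ_i^2)^{1/2}}\bigg)\le\frac C{\sqrt n}\Big\{\E[|g|^3]+\Big(\sum_{i=1}^na_i^2\Big)^{1/2}+\sum_{i=1}^nb_i\Big\}.
\]
\end{corollary}

\begin{proof}
Put $y_i=(Z_i-g(X_i))/\sqrt n$ and $R_A=|\sum_{i\in A}y_i|+(\sum_{i\in A}y_i^2)^{1/2}$. Apply Theorem \ref{thm:main} with $p=2$, $L=L_n$, $Q=V$, $D_2=S-V$ and $R=R_{\{1,\dots,n\}}$. Let $B$ consist of the last $k$ indices. Then $R_{B^c}$ does not involve the data in $B$, and $|R-R_{B^c}|\le R_B$. By orthogonality of martingale differences and monotonicity of $(a_i)$ and $(b_i)$,
\[
\sqrt n\,\|R_B\|_2\le2\Big(\sum_{i\in B}a_i^2\Big)^{1/2}+\sum_{i\in B}b_i\le2\sqrt{\frac kn}\Big\{\Big(\sum_{i=1}^na_i^2\Big)^{1/2}+\sum_{i=1}^nb_i\Big\}.
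\]
By \eqref{standard}, the sum in \eqref{main} is therefore dominated by a geometric series.
\end{proof}

The same method applies to vectors and to dependent data. The following theorem is also proved in Appendix \ref{app:main}.

\begin{theorem}[Vector statistics of Markov chains]\label{thm:vector}
Let $X_0,\dots,X_n$ be a homogeneous Markov chain, let $g$ take values in $\R^q$ equipped with a norm $|\cdot|$, and put $W_k=k^{-1/2}\sum_{i=1}^kg(X_i)$. Let $\cA$ be a class of Borel sets closed under translations and dilations. Suppose that $\Gamma>0$ and $K\ge1$ satisfy
\begin{equation}\label{shell}
P\big(\dist(W_k,\partial A)\le u\mid X_0=x\big)\le\Gamma u+Kk^{-1/2}
\end{equation}
for all states $x$, all $A\in\cA$, $u>0$ and $1\le k\le n$. Then for $1<p<\infty$, the standard blocks, and any $\R^q$-valued function $D$ of the data,
\[
\sup_{A\in\cA}\big|P(W_n+D\in A)-P(W_n\in A)\big|\le C_p\Big\{\frac K{\sqrt n}+\Gamma\sum_{l=0}^{L_n}2^{l/p}\omega_l(|D|)\Big\}.
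\]
\end{theorem}

For convex sets in Euclidean space and centered i.i.d.\ vectors with identity covariance, \eqref{shell} holds with $\Gamma=Cq^{1/4}$ and $K=Cq^{1/4}\E[|g|^3]$. Indeed, the shell is a difference of two convex sets, its Gaussian measure is at most $Cq^{1/4}u$ by \cite{Ba}, and the normal approximation error over convex sets is at most $Cq^{1/4}\E[|g|^3]k^{-1/2}$ by \cite{Be}. For bounds obtained by Stein's method in that setting, see \cite{SZ,CYZ}.

\section{Sharp conditions for symmetric statistics and the jackknife}\label{sec:jack}

In this section the data are i.i.d., $1\le d\le n/2$ and $r=n-d$. Let $t_n$ and $t_r$ be square-integrable symmetric statistics of $n$ and $r$ observations, usually one estimator at two sample sizes. Given $g$ with $\E[g]=0$ and $\E[g^2]=1$, define the remainders $\Delta_N$ by
\begin{equation}\label{expansion}
\sqrt N\,(t_N-\E[t_N])=\frac1{\sqrt N}\sum_{i=1}^Ng(X_i)+\Delta_N,\qquad N\in\{r,n\}.
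\end{equation}
For $k\ge1$, let $\sigma_{N,k}^2$ be the variance of the component of order $k$ in the Hoeffding decomposition of $\Delta_N$, with $\sigma_{N,k}=0$ for $k>N$. The delete-$d$ jackknife estimator \cite{SW} is
\[
s_d^2=\frac{nr}d\binom nr^{-1}\sum_{|J|=r}\big(t_r(X_J)-\bar t\,\big)^2,
\]
where $J\subset\{1,\dots,n\}$ and $\bar t$ is the average of the $t_r(X_J)$. The ordinary jackknife is the case $d=1$. We consider
\[
T_n=\sqrt n\,(t_n-\E[t_n])\quad\text{and}\quad T_{n,d}=T_n/s_d .
\]

\begin{theorem}[Bound in terms of Hoeffding variances]\label{thm:spectral}
For every nondecreasing sequence of positive weights $(w_k)$,
\begin{align*}
\rho(T_n)&\le C\bigg\{\frac{\E[|g|^3]}{\sqrt n}+\Big(\sum_{k=1}^n\frac1{w_k\sqrt k}\Big)^{1/2}\Big(\sum_{k=1}^nw_k\sigma_{n,k}^2\Big)^{1/2}\bigg\},\\
\rho(T_{n,d})&\le C\bigg\{\frac{\E[|g|^3]}{\sqrt n}+\Big(\sum_{k=1}^n\frac{k\wedge(n/d)}{w_k\sqrt k}\Big)^{1/2}\Big(\sum_{k=1}^nw_k(\sigma_{n,k}^2+\sigma_{r,k}^2)\Big)^{1/2}\bigg\}.
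\end{align*}
\end{theorem}

To state the converse, fix the weights and a sequence $1\le d_n\le n/2$. The law of the data, $g$, $t_n$ and $t_r$ may all change with $n$. Call such a sequence of models \emph{$w$-admissible} if
\[
\E[|g|^3]=O(1)\quad\text{and}\quad\sum_kw_k(\sigma_{n,k}^2+\sigma_{r,k}^2)=O(1/n).
\]

\begin{theorem}[Necessary and sufficient weights]\label{thm:test}
Let $(w_k)$ be positive and nondecreasing.
\begin{enumerate}
\item[(i)] $\rho(T_n)=O(n^{-1/2})$ for every $w$-admissible sequence if and only if $\sum_kk^{-1/2}/w_k<\infty$. If $\liminf d_n/n>0$, the same holds for $T_{n,d_n}$.
\item[(ii)] If $\liminf d_n/n=0$, then $\rho(T_{n,d_n})=O(n^{-1/2})$ for every $w$-admissible sequence if and only if $\sum_kk^{1/2}/w_k<\infty$.
\end{enumerate}
\end{theorem}

Thus van Zwet's weight $k^2$ can be lowered to $k^{1/2}\log^a(1+k)$ exactly when $a>1$. For the ordinary jackknife it can be lowered to $k^{3/2}\log^a(1+k)$ exactly when $a>1$. Shao and Wu \cite{SW} showed that deleting more observations reduces the smoothness needed for consistency of the jackknife. Theorem \ref{thm:test} is a sharp counterpart for the Berry--Esseen rate.

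Now let $U_N$ be the U-statistic of $N$ observations with a symmetric kernel $h$ of degree $m$. Assume that $\E[h]=0$ and $\E[h^2]<\infty$, and that $g(x)=\E[h(x,X_2,\dots,X_m)]$ has variance $1$. Take $t_N=U_N/m$. Then $T_{n,1}$ is the Studentized U-statistic of \cite{Ar,LSZ}, and $\Delta_n$ is the remainder of the H\'ajek projection of $T_n$.

\begin{corollary}[U-statistics of any degree]\label{cor:U}
Under these assumptions the following hold.
\begin{enumerate}
\item[(i)] For $1\le m<n$,
\[
\rho(T_{n,1})\le\frac C{\sqrt n}\Big\{\E[|g|^3]+\Big(\frac n{n-m}\Big)^{3/4}\|h\|_2\Big\}.
\]
\item[(ii)] For $m\le n$ and for $m\le n/2$, respectively,
\[
\rho(T_n)\le C\Big\{\frac{\E[|g|^3]}{\sqrt n}+m^{1/4}\|\Delta_n\|_2\Big\},\qquad
\rho(T_{n,1})\le C\Big\{\frac{\E[|g|^3]}{\sqrt n}+m^{3/4}\|\Delta_n\|_2\Big\}.
\]
\item[(iii)] In {\rm(ii)}, neither power of $m$ can be replaced by a function of smaller order.
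\end{enumerate}
\end{corollary}

For $2m<n$, the bound of \cite[Theorem 3.1]{LSZ} has $m(\E[h^2]+\|g\|_3\|h\|_3)$ where (i) has $\|h\|_2$. Part (i) proves, for all these degrees, the inequality that was stated for $m=2$ in \cite{SZZ} and questioned in \cite{LSZ}. For $m=2$ the rate $n^{-1/2}$ is already known under the weaker kernel condition $\E[|h|^{5/3}]<\infty$ \cite[Theorem 1.2]{JLWZ}; we do not recover that result. In the first bound of (ii), the sum \eqref{loo} gives $m^{1/2}$, while \cite[Theorem 2]{BJZ} has an unspecified constant depending on $m$.

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
We treat $T_{n,d}$ first. For an array $y=(y_J)_{|J|=r}$ with average $\bar y$, define the seminorm
\[
[y]=\Big\{\frac nd\binom nr^{-1}\sum_J(y_J-\bar y)^2\Big\}^{1/2}.
\]
Let $W_J$ and $\Delta_J$ be the two terms on the right of \eqref{expansion}, computed from $X_J$. Then $s_d=[W_\bullet+\Delta_\bullet]$. The variance formula for sampling without replacement gives
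\begin{equation}\label{student}
[W_\bullet]^2=\frac n{n-1}\sum_{i=1}^n(\xi_i-W/n)^2,
\end{equation}
so $|[W_\bullet]-V|\le(|W|+V)/\sqrt n$. By the triangle inequality, Theorem \ref{thm:main} applies with $p=2$, $Q=V$, $D_2=s_d-V$ and
\[
R=|\Delta_n|+[\Delta_\bullet]+(|W|+V)/\sqrt n .
\]

Write the Hoeffding decomposition as $\Delta_J=\sum_{\emptyset\ne A\subset J}\delta_A$. The $\delta_A$ are orthogonal and do not depend on $J$. A given $k$-set lies in a fraction $\pi_k=\binom rk/\binom nk$ of the sets $J$, and $1-\pi_k\le1\wedge(kd/n)$. For a family $\mathcal C$ of sets, let $\Delta_J^{\mathcal C}$ be the part of $\Delta_J$ with $A\in\mathcal C$. By orthogonality,
\[
\E\big[\,[\Delta^{\mathcal C}_\bullet]^2\big]=\frac nd\sum_{A\in\mathcal C}\pi_{|A|}(1-\pi_{|A|})\,\E[\delta_A^2]\le\sum_ku_kf_k\,\sigma_{r,k}^2,
\]
where $u_k=k\wedge(n/d)$ and $f_k$ is the fraction of the $k$-subsets of $\{1,\dots,n\}$ that belong to $\mathcal C$. If $\mathcal C$ consists of the sets that meet $B_l$, then $f_k\le1\wedge(2k4^{-l})$.

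Approximate $R$ by deleting from $\Delta_n$, $\Delta_J$, $W$ and $V^2$ all terms that involve an index in $B_l$. With $\gamma_k=\sigma_{n,k}^2+\sigma_{r,k}^2$ we obtain
\[
\omega_l(R)\le C\Big(\sum_ku_k\gamma_k(1\wedge k4^{-l})\Big)^{1/2}+Cn^{-1/2}2^{-l},\qquad0\le l\le L_n .
\]
For $l=0$ we have taken $\mathcal C$ to contain all sets.

Put $A_j=\sum_{4^j\le k<4^{j+1}}u_k\gamma_k$. The square root above is at most $C\sum_jA_j^{1/2}(1\wedge2^{j-l})$, and $\sum_{l\ge0}2^{l/2}(1\wedge2^{j-l})\le C2^{j/2}$. Hence \eqref{main} with $L=L_n$ gives
\[
\rho(T_{n,d})\le C\Big\{\frac{\E[|g|^3]}{\sqrt n}+\sum_{j=0}^{L_n}2^{j/2}A_j^{1/2}\Big\}.
\]
Since $w_k$ is nondecreasing and $u_{4k}\le4u_k$, the Cauchy--Schwarz inequality bounds the last sum by
\[
2\Big(\sum_{j=0}^{L_n}\frac{2^ju_{4^j}}{w_{4^j}}\Big)^{1/2}\Big(\sum_kw_k\gamma_k\Big)^{1/2}.
\]
For the same reasons, $2^ju_{4^j}/w_{4^j}\le C\sum_{4^{j-1}<k\le4^j}u_k/(w_k\sqrt k)$. This proves the second bound. The first follows in the same way with $S=Q=1$, $R=|\Delta_n|$, $u_k=1$ and $\gamma_k=\sigma_{n,k}^2$.
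\end{proof}

The converse statements use the following examples, which are constructed in Appendix \ref{app:hermite}. Let $H_k$ be the orthonormal Hermite polynomials for the standard normal law.

\begin{lemma}[Polynomial examples]\label{lem:examples}
Fix $m\ge2$ and $\psi=\sum_{k=2}^mc_kH_k$, and let the data be uniform on $\{-1,1\}$. There are kernels of degree $m$, depending on $n$ and with $g(x)=x$, for which the following hold as $n\to\infty$. If $N/n\to1$, then $n\sigma_{N,k}^2\to c_k^2$ for $2\le k\le m$, and the other $\sigma_{N,k}$ vanish. Moreover,
\[
\liminf\sqrt n\,|P(T_n\le0)-\Phi(0)|\ge\varphi(0)|\psi(0)|-1,
\]
and, along any sequence with $d/n\to0$,
\[
\liminf\sqrt n\,|P(T_{n,d}\le1)-\Phi(1)|\ge\varphi(1)|\psi(1)-\psi'(1)|-1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Sufficiency follows from Theorem \ref{thm:spectral}. For necessity, put $\ell_k=H_k(0)$ in case (i) and $\ell_k=H_k(1)-H_k'(1)$ in case (ii). The identities $H_k'=\sqrt kH_{k-1}$ and
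\begin{equation}\label{recurrence}
xH_k(x)=\sqrt{k+1}\,H_{k+1}(x)+\sqrt k\,H_{k-1}(x)
\end{equation}
show that $\ell_k=\sqrt{k+1}\,H_{k+1}(1)$ in case (ii). For fixed $x$, by \cite[Section 8.22]{Sz},
\[
H_k(x)=\Big(\frac2{\pi k}\Big)^{1/4}e^{x^2/4}\big\{\cos(x\sqrt k-k\pi/2)+o(1)\big\}.
\]
Consecutive phases differ by $\pi/2+o(1)$. Hence, for all large $k$,
\begin{equation}\label{ell}
\ell_k^2+\ell_{k+1}^2\ge ck^{-1/2}\ \text{ in case (i)},\qquad
\ell_k^2+\ell_{k+1}^2\ge ck^{1/2}\ \text{ in case (ii)}.
\end{equation}

Suppose that the relevant series diverges. By \eqref{ell} and monotonicity of the weights, $K_m^2=\sum_{k=2}^m\ell_k^2/w_k$ tends to infinity. Take $c_k=\ell_k/(w_kK_m)$ in Lemma \ref{lem:examples}, so that
\begin{equation}\label{choice}
\sum_kw_kc_k^2=1\quad\text{and}\quad\sum_kc_k\ell_k=K_m .
\end{equation}
In case (i) we have $\{T_{n,d}\le0\}=\{T_n\le0\}$ whatever $t_r$ is, and we take $t_r$ to be the sample mean. In case (ii) we work along a subsequence on which $d_n/n\to0$, and use sample means for all other $n$.

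For each $m$ and all large $n$ under consideration, the example has $n\sum_kw_k(\sigma_{n,k}^2+\sigma_{r,k}^2)\le3$ and an error of at least $(cK_m-2)/\sqrt n$. Letting $m$ increase slowly enough with $n$ gives a $w$-admissible sequence whose error is not $O(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:U}]
Let $\lambda_k$ be the variance of the component of order $k$ of $h(X_1,\dots,X_m)$, so that $\sum_k\lambda_k=\E[h^2]$. Then
\[
\sigma_{N,k}^2=\frac N{m^2}\binom mk\binom Nk^{-1}\lambda_k\le\frac1N\Big(\frac mN\Big)^{k-2}\lambda_k\qquad(2\le k\le m),
\]
and the other $\sigma_{N,k}$ vanish.

For (i), put $\tau=n/(n-m)$ and $w_k=e^{k/\tau}$. For $N\in\{n-1,n\}$ and $2\le k\le m$ we have $(m/N)^{k-2}\le e(m/n)^{k-2}\le e^3/w_k$. Hence $\sum_kw_k\sigma_{N,k}^2\le C\E[h^2]/n$. Also $\sum_k\sqrt k/w_k\le C\tau^{3/2}$, so Theorem \ref{thm:spectral} gives (i).

For (ii), take $w_k=1$ for $k\le m$ and let the remaining weights tend to infinity. For the second bound, note that $\sigma_{n-1,k}^2=\frac{n-1}{n-k}\sigma_{n,k}^2\le2\sigma_{n,k}^2$.

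For (iii), use \eqref{choice} with $w_k\equiv1$. Then $\E[|g|^3]=1$ and $\sqrt n\|\Delta_n\|_2\to1$. By \eqref{ell}, $K_m\ge cm^{1/4}$ and $K_m\ge cm^{3/4}$ in the two cases when $m$ is large. Lemma \ref{lem:examples} completes the proof.
\end{proof}

\appendix

\section{Technical lemmas}\label{app:technical}

As in \cite{LSZ}, let $\bar\xi_i=(-1)\vee(\xi_i\wedge1)$ be the censored summands. Put $\bar W_A=\sum_{i\in A}\bar\xi_i$, and let $\bar W$, $\bar V$ and $\bar Q$ be $W$, $V$ and $Q$ computed from the $\bar\xi_i$.

\begin{lemma}[Censored sums]\label{lem:censored}
We have $P(\max_i|\xi_i|>1)\le\beta$, and $P(|\bar W_A|\ge t)\le2e^{2-t}$ for every $A$ and $t$. If $\beta\le1/4$, then $P(\bar V<1/2)\le4\beta$.
\end{lemma}

\begin{proof}
The first claim is Markov's inequality. Since $|\E[\bar\xi_i]|\le v_i$ and $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E[e^{\pm\bar\xi_i}]\le1+2v_i$. This gives the second claim. The third is Chebyshev's inequality, because $\E[\bar V^2]\ge1-\beta$ and $\var(\bar V^2)\le\sum_i\E[\bar\xi_i^4]\le\beta$.
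\end{proof}

In the next two lemmas put $b=32\beta$ and assume $b\le1$. Let $(\xi_i')$ be a copy of $(\xi_i)$ independent of the data, and let
\[
\eta_i=(\xi_i-\xi_i')\,I(|\xi_i|\vee|\xi_i'|\le b).
\]

\begin{lemma}[Regular indices]\label{lem:regular}
If $i$ is regular, then $v_i\le8b^2/7$ and $\E[\eta_i^2]\ge v_i$.
\end{lemma}

\begin{proof}
Regularity gives $\E[\xi_i^2I(|\xi_i|>b)]\le4\beta v_i/b=v_i/8$. Hence $v_i\le b^2+v_i/8$, which is the first claim, and $P(|\xi_i|>b)\le v_i/(8b^2)\le1/7$. Therefore
\[
\E[\eta_i^2]\ge2v_i-2\E\big[(\xi_i-\xi_i')^2I(|\xi_i|>b)\big]\ge2v_i-2\Big(\frac{v_i}8+\frac{v_i}7\Big)\ge v_i.\qedhere
\]
\end{proof}

The next proof is Stein's classical concentration argument for a fixed interval; compare \cite{CS01}.

\begin{lemma}[Concentration given the data outside a block]\label{lem:block}
Let $|x|\le1/(4b)$ and $F=\bar W-x(\bar Q\vee\frac12)$. For every set $B$ of regular indices with $v(B)>0$ and every $u\ge0$,
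\[
P\big(|F|\le u\mid(X_i)_{i\notin B}\big)\le\frac{12(u+b)}{\sqrt{v(B)}} .
\]
\end{lemma}

\begin{proof}
Fix the data outside $B$. As a function of $\xi_i\in[-b,b]$, the quantity $\bar Q\vee\frac12$ is $2b$-Lipschitz. Hence $F$ increases in this variable with slope at least $1/2$.

Let $F_i$ be $F$ with $\xi_i$ replaced by $\xi_i'$, and let $f(y)$ be $y$ censored at $\pm(u+b)$. Then $\eta_i\{f(F)-f(F_i)\}$ is nonnegative. It is at least $\eta_i^2/2$ when $|F|\le u$, because $|\eta_i|/2\le b$. Put $Z=\sum_{i\in B}\eta_i^2$ and $\mu=\E[Z]$, so that $\mu\ge v(B)$ by Lemma \ref{lem:regular}. The Cauchy--Schwarz inequality and the exchangeability of $\xi_i$ and $\xi_i'$ give
\[
(u+b)\sqrt\mu\ge\E\Big[f(F)\sum_{i\in B}\eta_i\Big]=\frac12\sum_{i\in B}\E\big[\eta_i\{f(F)-f(F_i)\}\big]\ge\frac14\E\big[Z\,I(|F|\le u)\big].
\]
Thus $P(|F|\le u)\le8(u+b)/\sqrt\mu+P(Z<\mu/2)$. Since $\var(Z)\le4b^2\mu$, the last probability is at most $1\wedge(16b^2/\mu)\le4b/\sqrt\mu$.
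\end{proof}

\section{A multiscale randomized concentration inequality}\label{app:RCI}

\begin{lemma}[Randomized concentration along a filtration]\label{lem:RCI}
Let $1<p<\infty$. On any probability space, let $Y$ be a random variable with values in $[0,\infty]$, and let $\cF_1\subset\dots\subset\cF_L$ be $\sigma$-fields. Suppose that $a,\delta>0$ satisfy
\begin{equation}\label{conditional}
P(Y\le u\mid\cF_l)\le a2^lu\quad\text{almost surely, for all }u\ge\delta\text{ and }1\le l\le L .
\end{equation}
For $R\in L^p$, let $\omega_0=\|R\|_p$, let $\omega_l$ be the distance from $R$ to $L^p(\cF_l)$, and put $\Sigma=\sum_{l=0}^L2^{l/p}\omega_l$. Then
\[
P(Y\le R)\le P(Y\le\delta)+C_p\,(a\delta+2^{-L})\,(\Sigma/\delta)^p .
\]
\end{lemma}

\begin{proof}
Put $R_0=0$ and $R_l=\E[R\mid\cF_l]$, so that $\|R-R_l\|_p\le2\omega_l$. The increment $R_l-R_{l-1}$ is $\cF_l$-measurable. By Minkowski's inequality and \eqref{conditional}, for $u\ge\delta$,
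\begin{equation}\label{trace}
\|R_L\,I(Y\le u)\|_p\le\sum_{l=1}^L(a2^lu)^{1/p}\|R_l-R_{l-1}\|_p\le6(au)^{1/p}\Sigma .
\end{equation}
Also, by Markov's inequality,
\[
P(|R-R_L|>\delta/2)\le(4\omega_L/\delta)^p\le4^p2^{-L}(\Sigma/\delta)^p .
\]

Suppose that $\delta<Y\le R$ and $|R-R_L|\le\delta/2$. Then $R_L\ge Y/2$, so for some $j\ge0$ we have $Y\le2^{j+1}\delta$ and $R_L\ge2^{j-1}\delta$. By \eqref{trace}, the probability of this is at most
\[
\sum_{j\ge0}\frac{6^p\,a2^{j+1}\delta\,\Sigma^p}{(2^{j-1}\delta)^p}=\frac{2\cdot12^p}{1-2^{1-p}}\;a\delta\,(\Sigma/\delta)^p.\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:vector}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}
We use the following known bound for the case without remainders: under \eqref{normalize},
\begin{equation}\label{base}
\rho(W/Q)\le C\beta .
\end{equation}
See \cite{CS01} for $Q=1$, and \cite{BBG,Sh} for $Q=V$.

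Let $\Theta$ be the expression in braces in \eqref{main}. We may assume that $\Theta\le2^{-10}$, so that $b=32\beta\le1/32$. It suffices to treat $|x|\le1/(4b)$. The remaining values of $x$ then follow by monotonicity, because $\Phi(-1/(4b))\le C\beta$.

Let $F$ be as in Lemma \ref{lem:block}. Define
\[
Y=\frac{|F|}{2(1+|x|)}\ \text{ if this is at most }\frac1{16},\qquad Y=\infty\ \text{ otherwise}.
\]
By Lemma \ref{lem:censored} and Markov's inequality, the event
\[
G=\{\max_i|\xi_i|\le1,\ Q\ge1/2,\ R\le1/16\}
\]
satisfies $P(G^c)\le5\beta+16\omega_0(R)$. On $G$ we have $F=W-xQ$ and $|S-Q|\le2|D_2|\le1/8$. Hence $S>0$ and
\[
|(W+D_1-xS)-F|\le2(1+|x|)R .
\]
If $G$ occurs and exactly one of $T\le x$ and $W/Q\le x$ holds, it follows that $Y\le R$. By \eqref{base},
\begin{equation}\label{reduction}
|P(T\le x)-\Phi(x)|\le C\Theta+P(Y\le R).
\end{equation}

Let $\cF_l$ be generated by the data outside $B_l$. By Lemma \ref{lem:block}, condition \eqref{conditional} holds with $a=C(1+|x|)$ for any $\delta\ge\beta$. To offset the factor $1+|x|$, we show that
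\begin{equation}\label{decay}
P(Y\le\delta)\le C(1+|x|)e^{-|x|/8}\,\delta\qquad\text{for }\delta\ge\beta .
\end{equation}
By Lemma \ref{lem:regular}, there are disjoint sets $B$ and $B'$ of regular indices with $v(B)\ge1/4$ and $v(B')\ge1/4$. If $Y<\infty$, then $|\bar W|\ge(3|x|-1)/8$. So at least one of $|\bar W_{B^c}|$ and $|\bar W_B|$ is at least $(3|x|-1)/16$. Each of these two events has probability at most $Ce^{-|x|/8}$, by Lemma \ref{lem:censored}. The first is determined by the data outside $B$, and the second by the data outside $B'$. Applying Lemma \ref{lem:block} to $B$ and to $B'$, respectively, gives \eqref{decay}.

Now apply Lemma \ref{lem:RCI} with $\delta=\lambda\Theta$, where $\lambda=(1+|x|)^{1/(p-1)}\ge1$. Since $\Sigma\le\Theta$,
\[
P(Y\le R)\le C(1+|x|)e^{-|x|/8}\lambda\Theta+C_p\big\{(1+|x|)\lambda^{1-p}\Theta+2^{-L}\big\}\le C_p\Theta .
\]
Together with \eqref{reduction}, this proves the theorem.\qed

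\subsection{Proof of Theorem \ref{thm:vector}}
Fix $A\in\cA$, and put $Y=\Gamma\dist(W_n,\partial A)$ and $R=\Gamma|D|$. If exactly one of $W_n$ and $W_n+D$ lies in $A$, then the segment between them meets $\partial A$, so $Y\le R$.

Let $k=|B_l|$ and $\cF_l=\sigma(X_0,\dots,X_{n-k})$. Given $\cF_l$, the vector $W_n$ is a fixed translate of $\sqrt{k/n}\,W_k$ for a chain started at $X_{n-k}$. By \eqref{shell} and the invariance of $\cA$,
\[
P(Y\le u\mid\cF_l)\le\sqrt{n/k}\,\big(u+Kn^{-1/2}\big)\le2^{l+1}u\qquad\text{for }u\ge Kn^{-1/2}.
\]
Likewise $P(Y\le u)\le2u$ for such $u$. Apply Lemma \ref{lem:RCI} with $a=2$, $L=L_n$ and $\delta=Kn^{-1/2}+\Sigma$, and use \eqref{standard}.\qed

\section{Proof of Theorem \ref{thm:optimal}}\label{app:optimal}

The upper bound is Theorem \ref{thm:main}, because $\beta\le2n^{-1/2}\le2\cdot2^{-L}$ for $L\le L_n$. For the lower bound we take normal data and let the remainder be a function of $W$, as in the examples of \cite{CS07,BJZ}. Put $\Sigma_L=\sum_{l\le L}2^{l/p}\varepsilon_l$. We first show that
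\begin{equation}\label{lower}
\rho_n^*\ge c_p\,(2^{-L}\wedge\Sigma_L)\qquad\text{for each }0\le L\le L_n .
\end{equation}

Let $f$ be the least concave majorant on $[0,1]$ of the origin and the points $(2^{-j},\varepsilon_j)$, $0\le j\le L$. It is piecewise linear and nondecreasing, and $f(0)=0$. Hence
\[
f(t)=\sum_{l=0}^La_l\,(1\wedge2^lt)\qquad\text{with }a_l\ge0 .
\]
For $j\le L$, the line $t\mapsto\varepsilon_j(1+2^jt)$ lies above all these points, so $\varepsilon_j\le f(2^{-j})\le2\varepsilon_j$. For $j>L$, we have $f(2^{-j})=2^{L-j}f(2^{-L})\le2\varepsilon_j$.

Let the data be standard normal and $g(x)=x$, so that $\E[|g|^3]<2$. Put $\chi(z)=1\wedge(2-|z|)_+$ and
\[
\psi(z)=\sum_{l=0}^La_l2^{l/p}\chi(2^lz).
\]
For $1\le j\le L_n$, let $W'=\sum_{i\notin B_j}\xi_i$. By \eqref{standard}, $W'$ has density at most $1$, and $W-W'$ is an independent normal variable with variance at most $2\cdot4^{-j}$. Both $\chi(2^lW)$ and $\chi(2^lW')$ have $L^p$ norm at most $C2^{-l/p}$. Moreover, $\int|\chi(z+y)-\chi(z)|^p\,dz\le2|y|^p$. Conditioning on $W-W'$, we get
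\[
\|\chi(2^lW)-\chi(2^lW')\|_p\le C_p2^{-l/p}(1\wedge2^{l-j}).
\]
Hence $\omega_j(\psi(W))\le C_pf(2^{-j})\le2C_p\varepsilon_j$. The same bound holds for $j=0$, because $f(1)=\sum_la_l$. So $D_1=-\kappa\psi(W)$ belongs to the class for some $\kappa>0$ that depends only on $p$.

Since $p>1$, for $|z|\le2^{-L}$ we have
\[
\Sigma_L\le\sum_{l=0}^La_l\sum_{j\ge0}2^{j/p}(1\wedge2^{l-j})\le C_p\sum_{l=0}^La_l2^{l/p}=C_p\psi(z).
\]
As $D_1\le0$, it follows that
\[
P(W+D_1\le0)-\Phi(0)\ge P\big(0<W\le2^{-L}\wedge c_p\Sigma_L\big),
\]
which proves \eqref{lower}.

If $\Sigma_0>1$, then \eqref{lower} with $L=0$ proves the theorem. Otherwise let $L\le L_n$ be the largest index with $\Sigma_L\le2^{-L}$. Then $\rho_n^*\ge c_p\Sigma_L$, and it remains to show that $\rho_n^*\ge c_p2^{-L}$. If $L<L_n$, this follows from $2^{-L-1}<\Sigma_{L+1}\le3\Sigma_L$. If $L=L_n$, take $D_1=0$ and data uniform on $\{-1,1\}$. Then $W$ has an atom of mass at least $cn^{-1/2}$, and \eqref{standard} completes the proof.\qed

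\section{Proof of Lemma \ref{lem:examples}}\label{app:hermite}

Let $e_{N,k}$ be the $k$th elementary symmetric polynomial in $X_1,\dots,X_N$, and let $W_N=e_{N,1}/\sqrt N$, so that $W_n=W$. Define
\[
t_N=\frac{e_{N,1}}N+\sum_{k=2}^m\frac{c_k\,n^{k/2-1}}{\sqrt{k!}}\binom Nk^{-1}e_{N,k}\qquad(N\ge m).
\]
Then $t_N=U_N/m$ for the kernel $h=mt_m$, which is centered and has $g(x)=x$.

Since $X_i^2=1$, we have $e_{N,1}e_{N,k}=(k+1)e_{N,k+1}+(N-k+1)e_{N,k-1}$. Hence $\sqrt{k!}\,N^{-k/2}e_{N,k}=q_{N,k}(W_N)$, where $q_{N,0}=1$, $q_{N,1}(z)=z$ and
\[
zq_{N,k}(z)=\sqrt{k+1}\,q_{N,k+1}(z)+\Big(1-\frac{k-1}N\Big)\sqrt k\,q_{N,k-1}(z).
\]
Comparison with \eqref{recurrence} shows that the coefficients of $q_{N,k}$ converge to those of $H_k$. Consequently, when $N/n\to1$,
\[
\Delta_N=n^{-1/2}\psi_N(W_N)
\]
for polynomials $\psi_N$ of degree at most $m$ whose coefficients converge to those of $\psi$. The variable $e_{N,k}$ has Hoeffding order $k$ and variance $\binom Nk$, so $n\sigma_{N,k}^2\to c_k^2$ and the other components vanish.

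We now work on the event $\{|W|\le\log n\}$, whose complement has probability $o(n^{-1/2})$. Let $\zeta_n$ denote any quantity bounded there by $o(1)(1+|W|)^m$, where the $o(1)$ is deterministic. Implied constants may depend on $m$ and $\psi$. We have shown that
\begin{equation}\label{numerator}
T_n=W+n^{-1/2}\{\psi(W)+\zeta_n\}.
\end{equation}

Suppose that $d/n\to0$. Given the data, let $J$ be uniform among the $r$-subsets. Then $W_J$ has mean $\mu=\sqrt{r/n}\,W$, and $\sqrt r\,(\mu-W_J)$ is a centered sum of $d$ signs drawn without replacement. By Hoeffding's inequality \cite{Ho}, the $j$th absolute moment of $W_J-\mu$ is $O((d/n)^{j/2})$ for each fixed $j$. So
\[
\psi_r(W_J)-\psi_r(\mu)-\psi_r'(\mu)(W_J-\mu)
\]
has root mean square $O((1+|W|)^md/n)$ over $J$. Its seminorm $[\,\cdot\,]$ is therefore of the form $\zeta_n$. By \eqref{student}, $[W_\bullet]^2=(n-W^2)/(n-1)$. The triangle inequality now gives, for large $n$,
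\begin{equation}\label{denominator}
s_d=\big|1+n^{-1/2}\psi_r'(\mu)\big|\,[W_\bullet]+n^{-1/2}\zeta_n=1+n^{-1/2}\{\psi'(W)+\zeta_n\}>0 .
\end{equation}

By \eqref{numerator} and \eqref{denominator}, the events $\{T_n\le0\}$ and $\{T_{n,d}\le1\}$ have the form
\[
\big\{W-x+n^{-1/2}\big(\psi(W)-x\psi'(W)+\zeta_n\big)\le0\big\},
\]
with $x=0$ and $x=1$, respectively. If $|W-x|>n^{-1/3}$ and $n$ is large, the left side of the inequality has the sign of $W-x$. If $|W-x|\le n^{-1/3}$, it equals $W-x+n^{-1/2}\{\psi(x)-x\psi'(x)+o(1)\}$. The classical Berry--Esseen theorem gives $\rho(W)\le n^{-1/2}$. Hence the probability of the event differs from
\[
\Phi(x)-n^{-1/2}\varphi(x)\{\psi(x)-x\psi'(x)\}
\]
by at most $(1+o(1))n^{-1/2}$. Both lower bounds follow.\qed

\end{document}
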